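# The Minimum Number of Frictionless Pushing Robots for Local Pose Control of Analytic and Polytopic Convex Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many velocity-controlled spherical robots are needed to locally stabilize the position and attitude of a known convex object through compliant, frictionless contacts. Contacts fixed on the object require at least four robots in the plane and seven in space. We let the contacts slide, and find the exact number under continuous time-invariant state feedback for every planar or spatial convex object with a real-analytic support function. In the plane it is two, except that objects of constant width need three and no number suffices for disks. In space it is three, except that no number suffices for bodies of revolution. The proof combines a rigidity property of the normal lines of a convex surface with a Hölder continuous controller that works at singular contact configurations. In every dimension $n\ge2$, we also show that $n$ robots achieve local exponential tracking of commands within a force limit, for all convex polytopes and generic smooth, positively curved objects. With fewer than $n$ robots, no convex object can be exponentially stabilized by Lipschitz time-invariant feedback.

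## I. Introduction

A robot that pushes without friction can only press along a normal of the object. Controllers for cooperative transport therefore commonly surround the object with contacts whose effects positively span all the directions to be controlled. This choice fixes the size of the team before any feedback is designed.

Reference [1], the starting point of this paper, proved local practical velocity tracking for a spherical object. Its quadratic program distributes forces among at least $n+1$ fixed directions, and its model leaves out rotation. Once rotation is included, positive spanning requires $n(n+1)/2+1$ contacts. These are the classical force-closure bounds of four in the plane and seven in space [2], and rotationally symmetric objects admit no force closure at all [3]. Reference [4] recently applied four-contact force closure to pose tracking of a rectangle. Reference [5] used as few as two robots to regulate the direction of motion, but not the pose.

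Smaller numbers are known for other objectives. References [6]–[8] exploited curvature to immobilize objects, although a smooth convex object still requires $n+1$ point fingers [9]. Reference [10] constructed two- and three-finger grasps with friction. Reference [11] studied controllability through a single contact, a property that does not provide a continuous stabilizing feedback.

In this paper, we ask for the smallest team that can stabilize the full pose by feedback. A sliding robot has $n$ degrees of freedom, so a small team has enough parameters. The difficulty is that its forces must balance, and its balanced configurations may all be singular. For convex objects with analytic support functions, we solve the problem completely in the plane and in space (Theorem 1). In particular, three robots suffice in space whenever any number does. For polytopes and generic smooth objects, we solve the exponential version in all dimensions (Theorem 2). To our knowledge, these numbers have not been determined before.

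Three earlier ideas enter the proof. Strict extrema of a function on the rotation group were used for immobilization in [7], [9]. Our singular controller is a multivariable relative of the techniques for adding an integrator in [12], [13]. One step of the geometric argument is the Euclidean case of the Herglotz–Noether dichotomy for rigid flows, see [14], which we reprove in the form needed.

## II. Problem Formulation

### A. A Cooperative Transport System with Rotation

Consider $N$ spherical robots of radius $D>0$ in $\mathbb R^n$, $n\ge2$, with
$$\dot p_i=v_i,\qquad i=1,\dots,N. \tag{1}$$
In its own frame, the object is a compact convex set $K$ with nonempty interior. Its support function is $h(y)=\max_{x\in K}x\cdot y$, and its pose is $g=(R_o,p_o)\in SE(n)$.

A *twist* is a vector field $\xi(x)=v+\Omega x$ with $\Omega$ skew. We identify twists and their duals, called *wrenches*, with $\mathbb R^m$, where $m=n(n+1)/2$. The object's twist is $\nu(x)=R_o^T\dot p_o+R_o^T\dot R_ox$.

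Let $r_i=R_o^T(p_i-p_o)$. We consider states with all $r_i\notin K$, and write $x_i$ for the point of $K$ nearest to $r_i$. Robot $i$ applies the force $-y_i$ at $x_i$, where
$$y_i=k_f\max\{D-|r_i-x_i|,0\}\,\frac{r_i-x_i}{|r_i-x_i|} \tag{2}$$
and $k_f>0$. The object obeys
$$\dot g=g\nu,\qquad M\dot\nu=Q(\nu)-W,\qquad \langle W,\xi\rangle=\sum_{i=1}^N y_i\cdot\xi(x_i). \tag{3}$$
Here $M$ is the positive definite inertia matrix. The smooth function $Q$, with $Q(0)=0$, collects the gyroscopic terms and any drag. We call the components of $W$ dual to $v$ and $\Omega$ its force and torque.

*Remark 1.* For a ball, (2) is the contact law of [1]. As in [1], friction and contact between robots are not modeled. The model and the state are available to the controller.

### B. Control Objective and Assumptions

Let $g_c(t)$ be a pose command, with $\dot g_c=g_c\nu_c$. For constant $g_c$, a *rest equilibrium* is a closed-loop equilibrium with $g=g_c$, $\nu=0$ and $r=r^*$. The designer may choose $r^*$.

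Define $N^*(K)$ as the least $N$ for which a continuous time-invariant state feedback makes a rest equilibrium locally asymptotically stable. Set $N^*(K)=\infty$ if there is no such $N$. Our objectives are to compute $N^*(K)$ and to track moving commands.

**Assumption 1.** The command $g_c$ is smooth, and $\nu_c,\dot\nu_c,\ddot\nu_c$ are bounded.

**Assumption 2.** The function $h$ is real analytic on $\mathbb R^n\setminus\{0\}$.

Assumption 2 is used only for Theorem 1. It holds whenever the boundary of $K$ is analytic and has positive Gauss curvature.

## III. Controller Design and Main Results

We first use the contact forces as coordinates for the robots. We then design one controller for stabilization and another for exact tracking.

### A. Contact Forces as Coordinates

Suppose that $h$ is smooth near $y_i$ and $0<|y_i|<k_fD$. Then $x_i=\nabla h(y_i)$, and (2) has the inverse
$$r_i=\nabla h(y_i)+\Big(D-\frac{|y_i|}{k_f}\Big)\frac{y_i}{|y_i|}.$$
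Its Jacobian is positive definite on $y_i^\perp$ and equals $-1/k_f$ along $y_i$. Thus $y_i$ is a local coordinate for $r_i$. Since
$$v_i=R_o\big(\dot r_i+\nu(r_i)\big), \tag{4}$$
we may regard $\dot y$ as the control input. For $\xi(x)=v+\Omega x$,
$$\langle W(y),\xi\rangle=v\cdot\sum_i y_i-\frac{d}{dt}\Big|_{t=0}\Phi_y(e^{t\Omega}),\qquad \Phi_y(R)=\sum_i h(Ry_i). \tag{5}$$

A *grasp* is a tuple $y^*$ of nonzero vectors, near which $h$ is smooth, with $W(y^*)=0$. By (5), this means that $\sum_i y_i^*=0$ and that $I$ is a critical point of $\Phi_{y^*}$ on $SO(n)$. A grasp is

- *regular* if $dW(y^*)$ is onto;
- *extremal* if $I$ is a strict local maximum or minimum of $\Phi_{y^*}$.

Since $W$ is positively homogeneous of degree one, we can scale any grasp so that $|y_i^*|<k_fD$.

The pose error $q=\log(g_c^{-1}g)\in\mathbb R^m$ satisfies
$$\dot q=G(q)\big(\nu-\mathrm{Ad}_{\exp(-q)}\nu_c\big), \tag{6}$$
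where $G$ is smooth and $G(0)=I$.

### B. Stabilization at a Regular or Extremal Grasp

Under Assumption 2, Section IV-A provides analytic coordinates $(\zeta,s)$ for $y$, centered at such a grasp, with $\zeta\in\mathbb R^m$ and
$$W=E(\zeta)\nabla U(\zeta)+E_1(\zeta,s)s. \tag{7}$$
Here $E$ and $E_1$ are continuous, $E(0)$ is invertible, and $U$ is analytic and positive definite near $0$.

Set $\dot s=-s$ and $\chi=(q,\nu,s)$. For a constant command,
$$\dot\chi=A\chi+B\nabla U(\zeta)+o\big(|\chi|+|\nabla U(\zeta)|\big) \tag{8}$$
as $(\chi,\zeta)\to0$. The pair $(A,B)$ is stabilizable, because the $(q,\nu)$ subsystem is fully actuated and the $s$ subsystem is stable. Choose $L$ so that $A+BL$ is Hurwitz. The controller is
$$\dot s=-s,\qquad \dot\zeta=-k|z|^{\alpha-1}z,\qquad z=\nabla U(\zeta)-L\chi, \tag{9}$$
with $k>0$, $0<\alpha<1$, and $\dot\zeta=0$ at $z=0$. It is implemented through (4). It is Hölder continuous and does not invert the possibly singular map $\nabla U$.

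### C. Tracking at a Regular Grasp

At a regular grasp, complete $W$ to coordinates $(W,s)$, with $s$ linear in $y-y^*$. Choose $\bar w>0$ so that this chart covers $|W|,|s|<\bar w$, with $0<|y_i|<k_fD$ throughout. By homogeneity, $\bar w$ can be taken proportional to $k_fD$.

Equations (3) and (6) give $\ddot q=b-G(q)M^{-1}W$ for a smooth function $b(q,\nu,\nu_c,\dot\nu_c)$. Define the ideal wrench $W^*=MG(q)^{-1}(b+2\dot q+q)$, and move the robots so that
$$\dot W=\dot W^*-(W-W^*),\qquad \dot s=-s. \tag{10}$$
By (3), $\dot W^*$ is a known function of the state and the command.

### D. Main Results

**Theorem 1.** *Consider the system (1)–(3) with $n\in\{2,3\}$. Under Assumption 2, $N^*(K)$ is as follows.*

| Dimension | Object | $N^*(K)$ |
|---|---|---|
| 2 | not of constant width | 2 |
| 2 | of constant width, not a disk | 3 |
| 2 | disk | $\infty$ |
| 3 | not a body of revolution | 3 |
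| 3 | body of revolution | $\infty$ |

*In each finite case, the minimum is attained by (9) with a suitable grasp, small $\alpha$ and large $k$. For small initial errors, this controller has two further properties:*

- *for a constant command, the state converges at an exponential rate;*
- *for a smooth command with $\sup_t|\nu_c|$ small, the errors stay bounded, with an ultimate bound that tends to zero with $\sup_t|\nu_c|$.*

Let $\mathcal K$ be the class of objects for which $h$ is $C^\infty$ away from $0$ and $\nabla^2h(u)$ is positive definite on $u^\perp$ for all unit vectors $u$. Give it the $C^2$ topology of $h$ on the sphere.

**Theorem 2.** *Consider the system (1)–(3) with any $n\ge2$.*

*(a) Every convex polytope, and every object in an open dense subset of $\mathcal K$, has a regular grasp with $N=n$.*

*(b) At a regular grasp, let the command satisfy Assumption 1 and $\sup_t|Q(\nu_c)-M\dot\nu_c|<\bar w$. Then the smooth controller (10) makes the error $(q,\dot q,W-W^*,s)$ locally exponentially stable.*

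*(c) If $N<n$, then for every convex object, no locally Lipschitz time-invariant state feedback makes a rest equilibrium locally exponentially stable.*

*Remark 2.* The grasps constructed below have distinct contact points $x_i^*$, which do not depend on $D$. Projection onto $K$ is nonexpansive, so $|p_i-p_j|\ge|x_i-x_j|$. Hence the robots do not collide near the grasp if $2D<\min_{i\ne j}|x_i^*-x_j^*|$.

## IV. Proof

We first analyze the controllers and prove the lower bounds. We then construct the grasps, of which the spatial ones are the hardest.

We use three published facts.

**(F1)** If $U$ is analytic and positive definite near $0$, then for some $\beta\in(0,1]$ and $C>0$, the inequalities $|\zeta|^{1+1/\beta}\le CU$ and $U\le C|\nabla U|^{1+\beta}$ hold near $0$. These are the Łojasiewicz inequalities [15].

**(F2)** A continuous vector field with a locally asymptotically stable equilibrium maps every neighborhood of that equilibrium onto a neighborhood of $0$. This is Brockett's condition [16], in the form of [17].

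**(F3)** Globally subanalytic sets include the graphs of analytic functions on compact semialgebraic sets, and are closed under Boolean operations, products and projections. Each is a finite union of connected analytic manifolds. If such a set projects onto a $j$-dimensional set with all fibers infinite, its dimension is at least $j+1$ [18].

### A. Stability of the Closed-Loop Systems

We first establish (7). At a regular grasp, take $\zeta=W$ and $U=|\zeta|^2/2$.

At an extremal grasp, the map $\Omega\mapsto(\Omega y_i^*)_i$ is injective, since otherwise $\Phi_{y^*}$ would be constant on a one-parameter subgroup. Let $s=(s_i)$ range over a complement of its image in $\{\sum_i s_i=0\}$. Then
$$y_i=e^\Omega y_i^*+F/N+s_i$$
defines local coordinates, with $\zeta=(F,\Omega)$.

Put $\varphi(\Omega)=\Phi_{y^*}(e^\Omega)$. The force is $F$. By (5), the torque at $F=0$, $s=0$ is $J(\Omega)\nabla\varphi(\Omega)$, with $J$ smooth and $J(0)=-I$. At $s=0$ it is therefore $J(\Omega)\nabla\varphi+J_1(\zeta)F$, with $J_1$ smooth. Take
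$$U=|F|^2/2\pm\big(\varphi(\Omega)-\varphi(0)\big),$$
with the sign that makes $U$ positive definite. This gives (7), with $E(0)$ block triangular and invertible.

**Lemma 1.** *Under Assumption 2, at a regular or extremal grasp, the controller (9) with small $\alpha$ and large $k$ is locally asymptotically stabilizing and has the two properties listed in Theorem 1.*

*Proof.* Take $0<\alpha<\beta$, with $\beta$ from (F1). Let $\chi^TP\chi$ be a strict Lyapunov function for $A+BL$, and define the $C^1$ functions
$$V_0=(\chi^TP\chi)^{(1+\alpha)/2}+U(\zeta),\qquad V=V_0-\zeta\cdot L\chi .$$
By (F1),
$$|\zeta\cdot L\chi|\le CV_0^{\frac{\beta}{1+\beta}+\frac1{1+\alpha}}=o(V_0).$$
Thus $V_0/2\le V\le 2V_0$ near the origin.

Put $\delta=|\chi|+|z|$. Since $|\nabla U|\le C\delta$, (F1) gives $|\zeta|\le C\delta^\beta$ and $V\le C\delta^{1+\alpha}$. By (8),
$$\dot\chi=(A+BL)\chi+Bz+o(\delta),$$
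so $\zeta\cdot L\dot\chi=O(\delta^{1+\beta})$. Therefore
$$\begin{aligned}\dot V&=\frac{d}{dt}(\chi^TP\chi)^{(1+\alpha)/2}+z\cdot\dot\zeta-\zeta\cdot L\dot\chi\\ &\le-c_1|\chi|^{1+\alpha}+c_2|\chi|^\alpha|z|-k|z|^{1+\alpha}+o(\delta^{1+\alpha}),\end{aligned}$$
where $c_1,c_2>0$ do not depend on $k$. For large $k$, Young's inequality gives, near the origin,
$$\dot V\le-c_3\delta^{1+\alpha}\le-c_4V$$
with $c_3,c_4>0$. This holds along every solution. Since $|\chi|^{1+\alpha}+|\zeta|^{1+1/\beta}\le CV$, stability and exponential convergence follow.

By (6), a moving command adds $O(|\nu_c|)$ to $\dot\chi$. Then $\dot V\le-c_4V+C|\nu_c|$, which proves the last property. ∎

*Proof of Theorem 2(b).* With $\tilde W=W-W^*$, the errors satisfy
$$\ddot q+2\dot q+q=-G(q)M^{-1}\tilde W,\qquad \dot{\tilde W}=-\tilde W,\qquad \dot s=-s.$$
This system is autonomous and has a Hurwitz linearization. At zero error, $W=Q(\nu_c)-M\dot\nu_c$. By Assumption 1 and the strict bound on this wrench, $(W,s)$ stays in the chart for all errors in a neighborhood of zero that is independent of $t$. The claim follows. ∎

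### B. Lower Bounds on the Number of Robots

Let $f$ be the closed-loop vector field in the coordinates $\vartheta=(q,\nu,r-r^*)$. The equation $f(\vartheta)=(0,-M^{-1}w,0)$ forces $\nu=0$ and $W=w$. By (F2), asymptotic stability therefore implies that
$$W\text{ takes all sufficiently small values on every neighborhood of }r^*. \tag{11}$$
This fails in the following four cases, which give all the lower bounds in Theorem 1.

*One robot.* Zero force implies zero torque.

*Two robots and constant width.* Zero force means $y_2=-y_1$. If $y_1\ne0$, the points $x_1,x_2$ lie on opposite supporting lines. The distance between these lines equals the diameter of $K$. Hence $x_1-x_2$ is parallel to $y_1$, and the torque vanishes.

*Two robots in space.* At zero force the torque is $(x_1-x_2)\times y_1$. If $x_1^*\ne x_2^*$, then near $r^*$ this cannot be a nonzero multiple of $x_1^*-x_2^*$. If $x_1^*=x_2^*$, it vanishes near $r^*$, since $y_1=-y_2\ne0$ requires $|x_1-x_2|$ to be at least the minimal width of $K$.

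*Rotational symmetry.* If the flow of a twist $\xi\neq0$ preserves $K$, then $t\mapsto y_i\cdot e^{t\xi}x_i$ is maximal at $t=0$. Hence $\langle W,\xi\rangle\equiv0$ for every $N$.

*Proof of Theorem 2(c).* Suppose that $f$ is locally Lipschitz and exponentially stable. There is a $t_0$ with $|\vartheta(t_0)|\le|\vartheta(0)|/2$ for all small initial states. Grönwall's inequality gives $|\vartheta(t_0)-\vartheta(0)|\le C|f(\vartheta(0))|$. Hence $|\vartheta|\le2C|f(\vartheta)|$ near $0$. In (11), every small $w$ is thus attained with
$$|r-r^*|=O(|w|). \tag{12}$$

Put $a_i=x_i^*-x_N^*$. The equilibrium condition $W=0$ gives
$$\sum_{i\le N}y_i^*=0,\qquad \sum_{i<N}\big(a_iy_i^{*T}-y_i^*a_i^T\big)=0.$$
The rows of $[a_1,\dots,a_{N-1},y_1^*,\dots,y_{N-1}^*]$ are therefore mutually orthogonal for the standard symplectic form on $\mathbb R^{2(N-1)}$. This matrix has rank at most $N-1\le n-2$, so some skew $\Omega\ne0$ annihilates every $a_i$ and every $y_i^*$.

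Take $\xi(x)=\Omega(x-x_N^*)$. Since $x_i$ and $y_i$ are locally Lipschitz in $r_i$,
$$\langle W,\xi\rangle=\sum_i(y_i-y_i^*)\cdot\Omega(x_i-x_i^*)=O(|r-r^*|^2).$$
This contradicts (12) for $w=\varepsilon\xi$ as $\varepsilon\to0$. ∎

### C. Grasps of Polytopes, Generic Objects and Planar Objects

*Proof of Theorem 2(a).* Let $K$ be a polytope. Maximize
$$\Psi(x_1,\dots,x_n)=\mathrm{vol}_{n-1}\big(\mathrm{conv}\{x_1,\dots,x_n\}\big)^2+\varepsilon\sum_{i<j}|x_i-x_j|^2$$
over $K^n$. For small $\varepsilon>0$, a maximizer $(x_i^*)$ is affinely independent. Let $y_i^*=\nabla_{x_i}\Psi$ there.

The polynomial $\Psi$ is strictly convex in each $x_i$ separately. Maximality then gives $y_i^*\cdot(x-x_i^*)<0$ for all $x\in K\setminus\{x_i^*\}$. As $K$ is a polytope, $h(y)=x_i^*\cdot y$ near $y_i^*$.

Invariance of $\Psi$ under rigid motions gives $W(y^*)=0$. Near $y^*$, the map $W$ is linear, with transpose $\xi\mapsto(\xi(x_i^*))_i$. A twist that vanishes at $n$ affinely independent points is zero, so the grasp is regular.

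In $\mathcal K$, having a regular grasp is an open property, because a $C^2$-small change of $h$ is a $C^1$-small change of $W$. For density, take $n$ distinct unit vectors $y_i^*$ that sum to zero and span a hyperplane. Rotate them so that $\Phi_{y^*}$ is maximal at $I$. On the sphere, replace $h$ by $h-\varepsilon\psi$, where $\psi$ is smooth and equals $|u-y_i^*|^2$ near each $y_i^*$. For small $\varepsilon>0$, this defines an object in $\mathcal K$.

The point $I$ remains critical, and the Hessian of $\Phi_{y^*}$ decreases by the positive definite form $2\varepsilon\sum_i|\Omega y_i^*|^2$. It is therefore nondegenerate. By (5), the variations $(\Omega y_i^*)_i$ produce every torque with zero force. The force map is onto, so the grasp is regular. ∎

*Planar objects under Assumption 2.* Regard $h$ as a function of an angle $\theta$. A nonconstant analytic function on the circle has a strict local maximum. It therefore suffices to find vectors with zero sum for which $\Phi$ is nonconstant.

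Two opposite unit vectors give $\Phi(\theta)=h(\theta)+h(\theta+\pi)$, which is the width. This settles the first row of the table.

If $K$ is not a disk, $h$ has a nonzero Fourier coefficient $h_j$ with $j\ge2$. For $0<\gamma<\pi/2$, three vectors with zero sum give
$$\Phi(\theta)=h(\theta+\gamma)+h(\theta-\gamma)+2\cos\gamma\;h(\theta+\pi).$$
Its $j$th coefficient is $2h_j(\cos j\gamma+(-1)^j\cos\gamma)$, which is nonzero for some $\gamma$. With Lemma 1 and Section IV-B, this proves Theorem 1 for $n=2$.

### D. Families of Normal Lines in Space

For the rest of the proof, $n=3$, Assumption 2 holds, and **$K$ is not a body of revolution**. For $u\in S^2$, let $\ell(u)=\nabla h(u)+\mathbb Ru$ be the normal line with direction $u$. For a twist $\xi$, the number $\xi(p)\cdot u$ is the same at all $p\in\ell(u)$.

**Lemma 2.** *For $\xi\neq0$, the function $\xi(\nabla h(u))\cdot u$ does not vanish on a nonempty open subset of $S^2$. In particular, the normals over such a set cannot all pass through one point or all be coplanar with one line.*

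*Proof.* Otherwise the function vanishes everywhere, by analyticity. Let $R_t$ be the rotation part of $e^{t\xi}$, and put $u_t=R_t^Tu$. The support function of $e^{t\xi}K$ at $u$ has $t$-derivative $\xi(\nabla h(u_t))\cdot u_t=0$. So the flow preserves $K$. As $K$ is bounded, the flow is a rotation about an axis, a contradiction. For the last assertion, use a rotation about the point or the line. ∎

**Lemma 3.** *There is no nonconstant analytic curve $e(t)\in S^2$ such that, for each $t$, the function $e(t)\cdot\nabla h$ is constant on the great circle orthogonal to $e(t)$.*

*Proof.* Suppose there is. For each $t$, the normals over this circle lie in one plane. If the curve $e$ lies on a great circle with pole $u_0$, all these planes contain $\ell(u_0)$, contrary to Lemma 2.

Otherwise, $\det(e,e',e'')\ne0$ on some interval. For close parameters $t_1\ne t_2$ in it, let $u$ be the unit vector along $e(t_1)\times e(t_2)$. The matrix $(\partial_{t_j}u\cdot e(t_i))$ is diagonal, with entries $-u\cdot e'(t_i)$. These are nonzero by Taylor's formula, so the vectors $u$ fill an open set.

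Differentiating the hypothesis along each circle, and using $\nabla^2h(u)u=0$, shows that $e(t_1)$ and $e(t_2)$ are eigenvectors of $\nabla^2h(u)$. They are neither parallel nor orthogonal. Hence $d(\nabla h)=\rho\,du$ on this open set, for a scalar function $\rho$. Then $d\rho\wedge du=0$, so $\rho$ is locally constant. The normals locally pass through one point, contrary to Lemma 2. ∎

Call $(u_1,u_2,u_3)\in(S^2)^3$ *balanced* if the $u_i$ are pairwise independent, $\sum_i\lambda_iu_i=0$ for some $\lambda_i>0$, and the lines $\ell(u_i)$ have a common point $c$. Then $(\lambda_iu_i)_i$ is a grasp.

Conversely, a three-robot grasp with pairwise independent forces has balanced directions. Indeed, let $e$ be normal to the plane of the $y_i$. The in-plane part of $\sum_i x_i\times y_i=0$ gives $\sum_i(x_i\cdot e)y_i=0$. The numbers $x_i\cdot e$ are thus equal, so the lines are coplanar. Taking moments about the intersection of two of them shows that the third passes through it.

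In any smooth family with $c\in\ell(u_i)$, write $\nabla h(u_i)=c+\rho_iu_i$. Differentiation gives
$$d\rho_i=-u_i\cdot dc,\qquad H_i\,du_i=dc-(u_i\cdot dc)u_i, \tag{13}$$
where $H_i=\nabla^2h(u_i)-\rho_iI$ acts on $u_i^\perp$.

**Lemma 4.** *Let $u_1(p),u_2(p),u_3(p)$ be smooth unit vector fields near $p_0\in\mathbb R^3$, with $p\in\ell(u_i(p))$. Suppose that the triple is balanced at $p_0$ and that $\det(u_1,u_2,u_3)$ has nonzero differential there. Then the corresponding grasp is regular.*

*Proof.* By (13) with $c=p$, each $H_i$ is invertible. Take torques about $p_0$. A variation $\delta u_i\perp u_i$ changes the torque by $\lambda_i(H_i\delta u_i)\times u_i$. These changes span $\mathbb R^3$. It remains to obtain every force with zero torque.

Varying the $\lambda_i$ gives all forces in the plane of the triple. Varying $p$ with the $\lambda_i$ fixed gives the torque $(p-p_0)\times\sum_i\lambda_iu_i(p)$, which vanishes to first order, and the force variation $\sum_i\lambda_i\,du_i$. If $e$ is normal to the plane, then
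$$(u_2\times u_3,\ u_3\times u_1,\ u_1\times u_2)=\gamma(\lambda_1e,\lambda_2e,\lambda_3e),\qquad\gamma\neq0.$$
Hence $\gamma\,e\cdot\sum_i\lambda_i\,du_i=d\det(u_1,u_2,u_3)\ne0$, which supplies the missing force. ∎

The next lemma is the main geometric step.

**Lemma 5.** *Suppose that $K$ has no regular three-robot grasp. Let $Z\subset(S^2)^3$ be a three-dimensional analytic submanifold of balanced triples. Then the triples in some nonempty open subset of $Z$ all lie on one great circle $\Gamma$, and $\nabla h(u)=c+\rho u$ on $\Gamma$ for constants $c$ and $\rho$.*

*Proof.* The common point is an analytic map $c:Z\to\mathbb R^3$. Shrink $Z$ to a coordinate box on which this map has constant rank and connected fibers. We exclude ranks three, two and one.

*Rank three.* Use $p=c$ as a coordinate on a ball. By (13), each $H_i$ is invertible, $du_i$ has rank two, and $du_i(u_i)=0$. Let $e(p)$ be a unit normal to the plane of the triple.

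Differentiating $e\cdot u_i=0$ along $u_i$ gives $de(u_i)\cdot u_i=0$. A quadratic form on a plane that vanishes on three distinct lines is zero. Thus $de$ is skew on $e^\perp$, and
$$de(v)=\omega\,e\times v+(e\cdot v)a,\qquad a=de(e)\perp e, \tag{14}$$
for a scalar function $\omega$. In particular, $e\cdot\operatorname{curl}e=2\omega$.

For constant vectors $v,v'$, the second derivative
$$\partial_v[de(v')]=(\partial_v\omega)\,e\times v'+\omega\,de(v)\times v'+(de(v)\cdot v')a+(e\cdot v')\partial_va$$
is symmetric in $v,v'$. At a given point, take a unit vector $X\perp e$ and put $Y=e\times X$. The pairs $(X,Y)$ and $(X,e)$ give
$$(\partial_X\omega)X+(\partial_Y\omega)Y=2\omega a,\qquad Y\cdot\partial_Xa=\partial_e\omega+(a\cdot X)(a\cdot Y).$$
Adding the second identity to its version with $(Y,-X)$ in place of $(X,Y)$ yields $e\cdot\operatorname{curl}a=2\partial_e\omega$.

Suppose $\omega\ne0$ on some ball. The first identity becomes
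$$\nabla\log|\omega|=2a+(\partial_e\omega/\omega)e.$$
Applying $e\cdot\operatorname{curl}$ gives $6\,\partial_e\omega=0$, so $\nabla\log|\omega|=2a$. The field $\xi=|\omega|^{-1/2}e$ then has the skew derivative
$$d\xi(v)=|\omega|^{-1/2}\big(\omega\,e\times v+(e\cdot v)a-(a\cdot v)e\big).$$
It is therefore a nonzero twist. But $\xi(p)\cdot u_1(p)=0$, and $u_1$ is an open map. This contradicts Lemma 2.

Hence $\omega\equiv0$. By (14) and uniqueness for ordinary differential equations, $e$ is constant on the flat disk through $p$ orthogonal to $e(p)$. The lines $\ell(u_1)$ through the points of this disk lie in its plane and cover the disk. Their directions thus fill an arc, on which $e(p)\cdot\nabla h=e(p)\cdot p$. By analyticity, this holds on the whole great circle. The field $e$ is nonconstant, because $u_1\perp e$ has rank two. Restricting $e$ to a suitable segment contradicts Lemma 3.

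*Rank two.* By (13), $\rho_i$ is constant on the fibers of $c$, so it is a function on the surface $c(Z)$. Its gradient is minus the tangential component of $u_i$. This leaves at most two values of $u_i$ on each fiber. The fibers are curves in $(S^2)^3$, a contradiction.

*Rank one.* Parametrize the curve $c(Z)$ by arclength $t$, and put $T=c'$. By (13), $\rho_i$ and
$$\eta_i(t):=u_i\cdot T(t)=-\rho_i'(t)$$
depend only on $t$. After shrinking $Z$, each $u_i$ is either constant on every fiber or nonconstant on every fiber. In the second case, call it moving.

A moving $u_i$ covers an arc of the circle $\Gamma_i(t)=\{u\in S^2:u\cdot T(t)=\eta_i(t)\}$. Thus $|\eta_i|<1$, and by analyticity
$$c(t)\in\ell(u)\quad\text{for all }u\in\Gamma_i(t). \tag{15}$$
This circle varies with $t$, because its normals determine $c(t)$. Lemma 3 therefore excludes $\eta_i\equiv0$. Lemma 2 excludes constant $T$, since the normals over an open set would then meet one line. Shrinking again, we have $T'\ne0$, and $\eta_i\ne0$ for each moving $u_i$.

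The fibers have dimension two, and each $u_i$ has rank at most one on them. So two of the vectors, say $u_1,u_2$, move independently on part of a fiber. If $u_3$ were constant there, fixing $u_2$ would place an arc of $\Gamma_1(t)$ in $\operatorname{span}(u_2,u_3)$. This is impossible since $\eta_1\ne0$. Thus all three vectors are moving.

Fix a parameter value, say $t=0$. Since $\sum_i\lambda_i\eta_i=0$, both signs occur among the $\eta_i$. The numbers $|\eta_i|$ are not all equal, since otherwise a plane through the origin would meet a small circle in the three points $\operatorname{sign}(\eta_i)u_i$. After relabeling,
$$\eta_1(0)\eta_2(0)<0,\qquad|\eta_1(0)|>|\eta_2(0)|. \tag{16}$$

We now construct a regular grasp from one normal of the first family of circles and two of the second. Write $T_0=T(0)$ and $T'(0)=\kappa n_0$, with $\kappa>0$ and $|n_0|=1$. Set $(j_1,j_2,j_3)=(1,2,2)$ and $(\sigma_1,\sigma_2,\sigma_3)=(1,1,-1)$. For a point $p$, we seek $t_i$ such that
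$$\tilde u_i=\sigma_i\frac{p-c(t_i)}{|p-c(t_i)|}\quad\text{satisfies}\quad\tilde u_i\cdot T(t_i)=\eta_{j_i}(t_i). \tag{17}$$
By (15), this implies $p\in\ell(\tilde u_i)$.

Put $p=c(0)+\varepsilon\bar p$ and $t_i=\varepsilon\mu_i$. The vectors
$$\frac{p-c(t_i)}{\varepsilon}=\bar p-\mu_iT_0-\frac{\varepsilon\kappa}{2}\mu_i^2n_0+O(\varepsilon^2) \tag{18}$$
extend analytically to $\varepsilon=0$. At $(\varepsilon,\bar p)=(0,n_0)$, equation (17) reads
$$-\sigma_i\mu_i\big/\sqrt{1+\mu_i^2}=\eta_{j_i}(0),$$
which has a simple root. The implicit function theorem gives analytic solutions $\mu_i(\varepsilon,\bar p)$. The limiting directions are
$$\tilde u_i^0=\sigma_i\sqrt{1-\eta_{j_i}(0)^2}\;n_0+\eta_{j_i}(0)T_0.$$
Write $-\tilde u_1^0=b_2\tilde u_2^0+b_3\tilde u_3^0$. By (16), $b_2+b_3>1>|b_2-b_3|$, so $b_2,b_3>0$. The limiting directions are thus positively dependent and pairwise independent. In particular, the three $\mu_i(0,n_0)$ are distinct.

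The determinant of the vectors (18) equals $\varepsilon\Delta(\varepsilon,\bar p)$, where $\Delta$ is analytic and
$$\Delta(0,\bar p)=\frac\kappa2\det(\bar p,T_0,n_0)\prod_{i<j}(\mu_j-\mu_i).$$
This vanishes at $\bar p=n_0$ with nonzero differential. For small $\varepsilon>0$, the function $\Delta(\varepsilon,\cdot)$ therefore has a nearby zero with nonzero differential. There the $\tilde u_i$ are coplanar and close to the $\tilde u_i^0$, so they are balanced. Lemma 4 gives a regular grasp, a contradiction.

*Rank zero.* Now $c$ is constant. By Lemma 2, each $u_i$ has rank at most one on $Z$. Since $\dim Z=3$, the manifold is locally a product of three arcs. Varying one vector at a time shows that all three arcs lie in the plane of one triple. By analyticity, $c\in\ell(u)$ on the whole great circle in this plane. By (13), $\rho$ is constant on it. ∎

### E. Existence of a Three-Robot Grasp in Space

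Suppose that $K$ has neither a regular nor an extremal three-robot grasp. Let $\Theta$ be a small closed square centered at $(2\pi/3,2\pi/3)$. For $(R,\theta)\in SO(3)\times\Theta$, put
$$u_1=R(1,0,0)^T,\quad u_2=R(\cos\theta_1,\sin\theta_1,0)^T,\quad u_3=R(\cos\theta_2,-\sin\theta_2,0)^T.$$
This is an analytic embedding into $(S^2)^3$. Let $\lambda_i(\theta)>0$ satisfy $\sum_i\lambda_iu_i=0$ and $\sum_i\lambda_i=1$, and define
$$\Phi(R,\theta)=\sum_i\lambda_i(\theta)h(u_i).$$
For every $\theta$, the mean of $\Phi(\cdot,\theta)$ over $SO(3)$ is the mean $\bar h$ of $h$ over $S^2$.

Let $S^+$ and $S^-$ be the sets of $(R,\theta)$ at which $R$ maximizes and minimizes $\Phi(\cdot,\theta)$, respectively. By (5), their points give grasps, and hence balanced triples. An isolated maximizer or minimizer would give an extremal grasp, so every fiber of $S^\pm$ over $\Theta$ is infinite. Both sets are globally subanalytic. By (F3), each contains a three-dimensional analytic submanifold.

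Lemma 5 now gives points $(R^\pm,\theta^\pm)\in S^\pm$ whose triples lie on great circles $\Gamma^\pm$ on which $h(u)=c^\pm\cdot u+\rho^\pm$. Consequently,
$$\rho^-=\min_R\Phi(R,\theta^-)\le\bar h\le\max_R\Phi(R,\theta^+)=\rho^+.$$
The two great circles share a pair of points $\pm u$, so
$$2\rho^-=h(u)+h(-u)=2\rho^+.$$
The maximum of $\Phi(\cdot,\theta^+)$ thus equals its mean, and this function is constant. Hence all of $SO(3)\times\{\theta^+\}$ is a three-dimensional manifold of balanced triples. No nonempty open subset of it lies on a single great circle, contrary to Lemma 5.

So $K$ has a regular or extremal three-robot grasp. Lemma 1 gives $N^*(K)\le3$, and Section IV-B gives the reverse inequality. The proof of Theorem 1 is complete. ∎

## V. Examples

Three planar examples can be worked out in closed form.

*A rectangle.* Place two robots at opposite corners $\pm x^*$, and let $x^{*\perp}$ be $x^*$ turned by a right angle. For $\lambda$ large relative to $|F|$ and $|\tau|$, the vectors
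$$y_{1,2}=\frac F2\pm\Big(\lambda x^*+\frac{\tau}{2|x^*|^2}x^{*\perp}\Big)$$
lie in the normal cones of these corners and give $W=(F,\tau)$. Two round robots at the corners thus generate every small wrench, whereas the edge contacts of [4] require four robots.

*An object with only singular two-robot grasps.* Let $h(\theta)=1+\varepsilon(9\cos2\theta-\cos6\theta)$, with $0<\varepsilon<1/62$. Opposite forces of magnitude $\lambda$ at angle $\theta$ give the torque $48\varepsilon\lambda\sin^32\theta$. All its zeros are triple, so no two-robot grasp is regular. The grasp at $\theta=0$ is extremal, and (9) stabilizes it.

*An object of constant width.* Let $h(\theta)=1+\varepsilon\cos3\theta$, with $0<\varepsilon<1/8$. Two robots cannot produce a nonzero pure torque. Three equally spaced unit forces give $\Phi=3+3\varepsilon\cos3\theta$, whose maximum is nondegenerate. This grasp is regular, so (10) applies.

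## VI. Conclusions

In this paper, we have determined the smallest team of frictionless pushing robots that locally stabilizes the pose of a planar or spatial convex object with analytic support function, under continuous time-invariant feedback. The number equals the dimension, and the only exceptions are rotational symmetry and, in the plane, constant width. For convex polytopes and generic smooth, positively curved objects in any dimension, $n$ robots are necessary and sufficient for local exponential stabilization by Lipschitz time-invariant feedback.

The results are local and rely on a known model, and the lower bounds do not address time-varying or discontinuous feedback. It remains open whether every spatial object in Theorem 1 without rotational symmetry has a regular three-robot grasp, and which analytic objects are exceptional when $n\ge4$.

## References

[1] S. Wu, Z. Qin, T. Liu, and Z.-P. Jiang, "Quadratic-programming-based control of multi-robot systems for cooperative object transport," arXiv:2512.12601, 2025.

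[2] X. Markenscoff, L. Ni, and C. H. Papadimitriou, "The geometry of grasping," *Int. J. Robotics Research*, vol. 9, 1990.

[3] B. Mishra, J. T. Schwartz, and M. Sharir, "On the existence and synthesis of multifinger positive grips," *Algorithmica*, vol. 2, 1987.

[4] D. A. Nguyen and T. D. Ngo, "Force-closure condition for cooperative multi-robot pushing of rectangular objects," arXiv:2611.13268, 2026.

[5] D. A. Nguyen, P. D. Hung, and T. D. Ngo, "DNPush: Distributed nonparallel pushing force control of multi-robot systems for object transportation," arXiv:2610.04764, 2026.

[6] J. Bracho, L. Montejano, and J. Urrutia, "Immobilization of smooth convex figures," *Geometriae Dedicata*, vol. 53, 1994.

[7] J. Bracho, H. Fetter, D. Mayer, and L. Montejano, "Immobilization of solids and mondriga quadratic forms," *J. London Math. Soc.*, vol. 51, 1995.

[8] E. Rimon and J. W. Burdick, "New bounds on the number of frictionless fingers required to immobilize 2D objects," in *Proc. IEEE ICRA*, 1995.

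[9] A. D. Gilbert and S. H. Nsubuga, "Immobilization of convex bodies in $\mathbb R^n$," arXiv:1810.11381, 2018.

[10] J. Hong, G. Lafferriere, B. Mishra, and X. Tan, "Fine manipulation with multifinger hands," in *Proc. IEEE ICRA*, 1990.

[11] K. M. Lynch and M. T. Mason, "Dynamic nonprehensile manipulation: Controllability, planning, and experiments," *Int. J. Robotics Research*, vol. 18, 1999.

[12] J.-M. Coron and L. Praly, "Adding an integrator for the stabilization problem," *Systems & Control Letters*, vol. 17, 1991.

[13] C. Qian and W. Lin, "A continuous feedback approach to global strong stabilization of nonlinear systems," *IEEE Trans. Automatic Control*, vol. 46, 2001.

[14] D. Gromoll and K. Grove, "One-dimensional metric foliations in constant curvature spaces," in *Differential Geometry and Complex Analysis*, Springer, 1985.

[15] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

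[16] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[17] R. Orsi, L. Praly, and I. Mareels, "Necessary conditions for stability and attractivity of continuous systems," *Int. J. Control*, vol. 76, 2003.

[18] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.
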